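# A sharp local limit theorem for empirical partial correlations

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62M10, 62E20, 60F05

*Key words and phrases.* Periodic Gaussian process, partial correlation, local limit theorem, total variation, gamma random measure, orthogonal polynomials on the unit circle.

**Abstract.** We consider the first $N$ circular partial correlations of $n$ observations of Gaussian white noise. Their joint law is asymptotically normal in total variation below $N=\kappa n/\log n$, and asymptotically singular to the standard normal law above this point. The constant $\kappa=2.19\ldots$ is given by elliptic integrals. For the empirical covariances, normality ends already at $N\asymp\sqrt n$. The same constant governs a local limit theorem for every positive spectral density of Sobolev smoothness greater than $1/2$.

## 1 Introduction and main results

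The correlogram and the partial correlogram of a time series are commonly read as if their sampling errors were jointly normal. We ask for how many lags at once this is correct.

Let $f$ be an even spectral density on $[-\pi,\pi]$ with covariances $B[k]=\int e^{ik\lambda}f(\lambda)\,d\lambda$. Fix a sign $\varepsilon=\pm1$, which may depend on $n$, and let $\lambda_s$ be the $n$ solutions of $e^{in\lambda}=\varepsilon$ in $(-\pi,\pi]$. We observe $n$ consecutive values of the periodic (or antiperiodic) process

$$\tilde y(t)=\sqrt{\frac{2\pi}{n}}\sum_s\sqrt{f(\lambda_s)}\,e^{it\lambda_s}\xi_s. \tag{1}$$

The $\xi_s$ are standard complex Gaussian variables (real at $0$ and $\pi$), conjugate at opposite grid points and otherwise independent. For constant $f$ the observations are simply i.i.d. normal. The empirical covariances are

$$\bar B[k]=\frac1n\sum_{t=1}^n\tilde y(t)\tilde y(t+k)=\frac{2\pi}{n}\sum_s f(\lambda_s)|\xi_s|^2\cos k\lambda_s. \tag{2}$$

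Golubev and Nussbaum (1998) gave a normal approximation in total variation for the first $N$ of these statistics, with $N$ slightly smaller than $\sqrt n$. They used it to approximate (1) by a Gaussian regression. For the relation of (1) to a stationary sample see also Golubev, Nussbaum and Zhou (2010). A total variation limit theorem for $N$ general quadratic forms, with $N^{10}\log n=o(n)$, is due to Butucea, Meister and Rohde (2024).

For the covariances, the order $\sqrt n$ cannot be exceeded. Let $f$ be constant, $N<n/2$ and $x_k=\sqrt n\bar B[k]/B[0]$. The $x_k$, $1\le k\le N$, are orthonormal linear forms in independent standardized gamma variables. Following the idea of Bubeck, Ding, Eldan and Rácz (2016), consider the cubic form $\sum_{j+k\le N}x_jx_kx_{j+k}$. Its mean is $N(N-1)/\sqrt n$, against zero for standard normal $x_k$. Its variance is $O(N^2)$ in the normal case, and Hoeffding's decomposition gives the same order in the gamma case. So the two laws separate when $N/\sqrt n\to\infty$.

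We shall see that this obstruction disappears in other coordinates. Let $\alpha_1,\alpha_2,\ldots$ be the partial correlations computed from (2) by the Levinson–Durbin recursion. The vectors $(\bar B[0],\alpha_1,\ldots,\alpha_N)$ and $(\bar B[0],\ldots,\bar B[N])$ determine each other. For white noise and fixed $N$, Daniels (1956) and Durbin (1980) found that the $\alpha_k$ are approximately independent, with densities

$$d_k(\alpha)\propto(1-\alpha^2)^{(n-1)/2}\quad(k\text{ odd}),\qquad d_k(\alpha)\propto(1-\alpha)(1-\alpha^2)^{n/2-1}\quad(k\text{ even}); \tag{3}$$

see also Butler and Paolella (1998). Other results for a growing number of lags, such as those of Xiao and Wu (2011) for covariances and Jirak (2012) for Yule–Walker coefficients, concern particular functionals or weaker metrics.

To state the result, put

$$\Delta_r(b)=\sqrt{(1-b^2)^2+r^2b^2},\qquad \Psi(r)=r+\int_0^1\frac{db}{\Delta_r(b)+rb},\qquad \kappa=\min_{r>0}\Psi^2(r). \tag{4}$$

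We consider sequences $N=N_n<n/2$ satisfying one of the conditions

$$\limsup_{n\to\infty}\frac{N\log n}{n}<\kappa, \tag{5}$$

$$\liminf_{n\to\infty}\frac{N\log n}{n}>\kappa. \tag{6}$$

The total variation norm is denoted by $\|\cdot\|$, so that singular laws are at distance 2.

**Theorem 1** *Let $f$ be constant. Then*

$$\big\|\mathcal L\big(\sqrt n(\alpha_1,\ldots,\alpha_N)\big)-\mathcal N(0,I_N)\big\|$$

*tends to $0$ under (5) and to $2$ under (6).*

**Remark 1** The function $\Psi$ tends to infinity at $0$ and at $\infty$, and $\Psi'(r)=1-\int_0^1 b\,[\Delta_r(\Delta_r+rb)]^{-1}db$ is increasing. Hence the minimizer $r$ is unique and satisfies

$$\int_0^1\frac{b\,db}{\Delta_r(\Delta_r+rb)}=1,\qquad\int_0^1\frac{db}{\Delta_r}=\Psi(r)=\sqrt\kappa. \tag{7}$$

Substituting $b=\tan(\varphi/2)$ and $k^2=1-r^2/4$ gives, in terms of the complete elliptic integrals,

$$\kappa=\tfrac14\mathsf K^2(k)\approx2.197,\qquad\text{where }\ \mathsf E(k)=5\sqrt{1-k^2}.$$

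For general $f$ we use gamma measures. A gamma measure $G$ with shape $\nu$ has independent values on disjoint sets, and $G(A)$ is gamma distributed with shape $\nu(A)$ and unit scale. Equivalently, for continuous $p$ with $\operatorname{Re}p>0$,

$$\mathbf E\exp\Big(-\int(p-1)\,dG\Big)=\exp\Big(-\int\log p\,d\nu\Big). \tag{8}$$

Let $\nu_1$ give mass $1$ to each grid point in $(0,\pi)$ and mass $1/2$ to each grid point in $\{0,\pi\}$. Let $\nu_0=n\,d\lambda/2\pi$ on $[0,\pi]$, and let $G_i$ have shape $\nu_i$. By (2), the law $P_f^N$ of $(\bar B[0],\ldots,\bar B[N])$ is that of

$$\frac{4\pi}{n}\int f(\lambda)\cos k\lambda\;G_1(d\lambda),\qquad k=0,\ldots,N.$$

Denote by $Q_f^N$ the law obtained on replacing $G_1$ by $G_0$. This is the classical smoothing of the characteristic function, cf. Leipnik (1947). Finally, for a fixed $C_0$, let $\Sigma_\beta$ be the class of spectral densities with $C_0^{-1}\le f\le C_0$ and $\sum_{k\ge1}k^{2\beta}B^2[k]\le C_0$.

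**Theorem 2** *Let $\beta>1/2$. Uniformly in $f\in\Sigma_\beta$, the distance $\|P_f^N-Q_f^N\|$ tends to $0$ under (5) and to $2$ under (6).*

**Remark 2** The approximating law is explicit when $1/f$ is a trigonometric polynomial of degree at most $N$. By Lemma 1 and (12) below, its density in the coordinates $(\bar B[0],\alpha_1,\ldots,\alpha_N)$ is proportional to the Whittle likelihood times $\bar B[0]^{n/2-1}\prod_k d_k(\alpha_k)$. Thus $\kappa n/\log n$ is also the exact range of Daniels' approximation.

Our last result extends the rule of Quenouille (1949) that partial correlations beyond the order of an autoregression behave like white noise.

**Theorem 3** *Let $\beta>1/2$, and let $M=M_n\le N$ satisfy $nM^{-2\beta}\to0$ and $M=o(n/\log n)$. Uniformly in $f\in\Sigma_\beta$,*

$$\big\|\mathcal L\big(\bar B[0],\ldots,\bar B[M],\sqrt n\alpha_{M+1},\ldots,\sqrt n\alpha_N\big)-P_f^M\otimes\mathcal N(0,I_{N-M})\big\|$$

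*tends to $0$ under (5) and to $2$ under (6).*

We do not treat the critical case $N\log n/n\to\kappa$, or covariances defined without the circular convention.

Section 2 reduces the theorems to a statement about white noise. In Section 3 the distance is bounded through the following question: can one tell from $N$ covariances whether a single spectral line added to $G_0$ lies on the grid? Section 4 constructs a test which works beyond the same threshold. Throughout, $c$ and $C$ denote positive constants not depending on $n$.

## 2 The smoothed model

We use some standard facts on orthogonal polynomials (Simon (2005), Chapters 1–3). Write $\zeta=e^{i\lambda}$, and identify a measure on $[0,\pi]$ with its symmetrization on the circle. The monic orthogonal polynomials of a measure $\mu$ of mass $t_0$ have their zeros in the open unit disc and satisfy

$$\Phi_k=\zeta\Phi_{k-1}-\bar\alpha_k\Phi_{k-1}^*,\qquad\Phi_k^*=\Phi_{k-1}^*-\alpha_k\zeta\Phi_{k-1},\qquad\int|\Phi_k|^2d\mu=t_0\prod_{j\le k}(1-|\alpha_j|^2), \tag{9}$$

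where $\Phi_k^*(\zeta)=\zeta^k\overline{\Phi_k(1/\bar\zeta)}$. The numbers $t_0>0$ and $\alpha_1,\ldots,\alpha_N$ in the open disc are smooth coordinates for the positive definite moment sequences of order $N$. For symmetric $\mu$ the $\alpha_k$ are real and are the partial correlations. The probability measure with coefficients $\alpha_1,\ldots,\alpha_N,0,0,\ldots$ is $\hat f\,d\lambda/2\pi$, where

$$\hat f=|\Phi_N^*|^{-2}\prod_{k\le N}(1-|\alpha_k|^2). \tag{10}$$

By Geronimus' theorem, the moments $\rho_m=\int\zeta^{-m}d\mu$ of a probability measure satisfy

$$\sum_{m\ge1}\rho_mz^m=\sum_{j\ge1}w_0^j(z),\qquad w_{k-1}=z\,\frac{\alpha_k+w_k}{1+\bar\alpha_kw_k}. \tag{11}$$

Here $w_k$ is an analytic self-map of the disc with $w_k(0)=0$, depending only on $\alpha_{k+1},\alpha_{k+2},\ldots$ It vanishes if these coefficients vanish, and it is multiplied by $e^{i\varphi}$ if they all are.

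The next lemma is a limiting case of results of Killip and Nenciu (2004). Part (a) is essentially contained in Theorem 4.4 of Nakano, Trinh and Trinh (2026).

**Lemma 1** *(a) For $G_0$, the variables $t_0,\alpha_1,\alpha_2,\ldots$ are independent and $\alpha_k$ has density (3).*

*(b) For a gamma measure on the circle with shape $\theta\,d\lambda/2\pi$, they are independent and each $\alpha_k$ has density $\theta\pi^{-1}(1-|\alpha|^2)^{\theta-1}$ on the disc.*

**Proof.** In (a) put $\theta=n/2$. Let $\mu_l$ have $l$ atoms $x_j$, with independent Dirichlet$(\theta/l,\ldots,\theta/l)$ weight vector. Propositions 4.2 and 5.3 of Killip and Nenciu give the following.

- If the $x_j$ lie on the circle, with joint density proportional to $\prod_{i<j}|e^{ix_i}-e^{ix_j}|^{2\theta/l}$, then the $\alpha_k$, $k<l$, are independent with densities proportional to $(1-|\alpha|^2)^{\theta(1-k/l)-1}$.
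- If the $x_j$ lie in $[0,\pi]$, with joint density proportional to $\prod_{i<j}|2\cos x_i-2\cos x_j|^{2\theta/l}$, then the $\alpha_k$, $k<2l$, are independent. With $\theta_k=\theta(1-k/2l)$, their densities are proportional to $(1-\alpha^2)^{\theta_{k+1}-1/2}$ for odd $k$ and to $(1-\alpha)^{\theta_{k+2}}(1+\alpha)^{\theta_k-1}$ for even $k$.

Both Vandermonde products are at most $(4l)^{l/2}$ by Hadamard's inequality. Their logarithms have mean zero for independent uniform points. By Jensen's inequality, the density of the $x_j$ relative to such points is therefore at most $(4l)^\theta$.

Hoeffding's inequality now shows that the empirical measure of the $x_j$ tends to the uniform law in probability. Multiply $\mu_l$ by an independent gamma variable of shape $\theta$. By (8), the moments of the resulting measure converge in law to those of the required gamma measure. Letting $l\to\infty$ proves both assertions. ■

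Put $\mathbf c(\lambda)=(\cos k\lambda)_{k=0}^N$ and $T(\mu)=\int\mathbf c\,d\mu$. Let $P$ and $Q$ be the laws of $T(G_1)$ and $T(G_0)$.

**Lemma 2** *If $N=o(n)$ and $n$ is large, then $\|R*\delta_v-R\|\le8|v|_1$ for $R\in\{P,Q\}$ and all $v\in\mathbf R^{N+1}$.*

**Proof.** Split $[0,\pi]$ into $\lfloor n/4\rfloor$ equal intervals, and condition on the normalized restrictions $\mu_j$ of the gamma measure to them. The masses of the intervals remain independent gamma variables with shapes at least 1.

For $q=\sum_{k\le N}q_k\cos k\lambda$, Bernstein's inequality gives $|q_k|\le2\|q\|_\infty\le4\max_j|\int q\,d\mu_j|$. By duality, $v=\sum_ju_jT(\mu_j)$ for some $u$ with $|u|_1\le4|v|_1$. A gamma density of shape at least 1 is unimodal and bounded by 1. Shifting it by $u_j$ thus changes it by at most $2|u_j|$ in $L_1$. ■

**Lemma 3** *Let $\beta>1/2$, $M\le n$ and $nM^{-2\beta}\to0$. Let $f_M$ and $p_M$ be the Fourier sums of degree $M$ of $f$ and $1/f$. For $i=0,1$, the laws of $fG_i$, $f_MG_i$ and $G_i/p_M$ are at distance $o(1)$ from each other, uniformly in $f\in\Sigma_\beta$.*

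**Proof.** By (8), the law of $fG_i$ has density

$$\exp\Big(-\int(1/f-1)\,dG-\int\log f\,d\nu_i\Big) \tag{12}$$

relative to that of $G_i$. Hence the Hellinger affinity of $fG_i$ and $gG_i$ is $\exp\big(-\int\log\frac{f+g}{2\sqrt{fg}}\,d\nu_i\big)$.

Since $\beta>1/2$, both $f$ and $1/f$ range over bounded sets of the Sobolev space $H^\beta$. Let $u$ be $f-f_M$ or $1/f-p_M$. The Cauchy–Schwarz inequality gives $\|u\|_\infty^2\le CM^{1-2\beta}$. Clearly $\int u^2d\nu_0\le CnM^{-2\beta}$. The same bound for $\nu_1$ follows from the discrete Parseval identity and the Cauchy–Schwarz inequality within each residue class of frequencies modulo $n$. So the affinities tend to 1. ■

The following assertion is proved in Sections 3 and 4.

**Lemma 4** *Let $N=\lfloor\gamma n/\log n\rfloor$ with $\gamma>0$ fixed. Then $\|P-Q\|\to0$ if $\gamma<\kappa$, and $\|P-Q\|\to2$ if $\gamma>\kappa$.*

**Proof of Theorem 2.** The distance is nondecreasing in $N$, so Lemma 4 settles the case of constant $f$. Take $M=\lceil n/\log^2n\rceil$. The moments of $f_MG_i$ up to order $N$ are linear functions of those of $G_i$ up to order $N+M$. The moments of $G_i$ up to order $N-M$ are linear functions of those of $G_i/p_M$ up to order $N$. These functions do not depend on $i$, and Lemma 3 gives both assertions. ■

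**Proof of Theorems 1 and 3.** By monotonicity we may assume $N=O(n/\log n)$. Let $\alpha$ have density (3) and put $x=\sqrt n\alpha$. The score of $x$ differs from the standard normal score by

$$\frac{x(1-x^2)}{n-x^2}\quad(k\text{ odd}),\qquad\frac{x(2-x^2)}{n-x^2}-\frac1{\sqrt n-x}\quad(k\text{ even}).$$

Both expressions have mean square $O(1/n)$. By the Gaussian logarithmic Sobolev inequality and Pinsker's inequality, a product of at most $N$ such laws is within $C\sqrt{N/n}$ of the standard normal law. Under both $P$ and $Q$, the mass $t_0$ has the same law and is independent of the $\alpha_k$. Thus Theorem 1 follows from Theorem 2 and Lemma 1.

For $f=1/p_M$, the density (12) depends only on the moments of order at most $M$. Under $Q^N_{1/p_M}$ the variables $\alpha_{M+1},\ldots,\alpha_N$ are therefore independent of these moments and of each other, with densities (3). By Lemma 3, the law $Q_f^N$ in the coordinates of Theorem 3 is within $o(1)$ of $Q_f^M\otimes\mathcal N(0,I_{N-M})$. It remains to apply Theorem 2 with $N$ and with $M$. ■

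## 3 Below the threshold

Let $\sigma=\sum_s\delta_{\lambda_s}-n\,d\lambda/2\pi$ on the circle. For even $u$ we have $\int u\,d(\nu_1-\nu_0)=\frac12\int u\,d\sigma$. Let $Y$ be a standard exponential variable, independent of everything else. For a finite signed measure $\tau$ on the circle put

$$D(\tau)=\Big\|\int\mathcal L\big(T(G_0)+Y\mathbf c(\lambda)\big)\,\tau(d\lambda)\Big\|.$$

The next lemma uses the self-decomposability of the gamma law, as in the semigroup form of Stein's method (cf. Arras and Houdré (2019)).

**Lemma 5** *If $N=o(n)$, then $\|P-Q\|\le3D(\sigma/2)\log n+C/n$.*

**Proof.** Put $\psi_i(u)=\int(\mathbf Ee^{iY\langle u,\mathbf c(\lambda)\rangle}-1)\,\nu_i(d\lambda)$. For $\operatorname{Re}a\ge0$ we have

$$-\log(1+a)=\int_0^\infty\big(\mathbf E\exp(-ae^{-s}Y)-1\big)\,ds. \tag{13}$$

So the characteristic functions of $Q$ and $P$ are $\exp\int_0^\infty\psi_i(e^{-s}u)\,ds$ with $i=0$ and $i=1$.

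Let $Z_t$ be the compound Poisson law with characteristic function $\exp\int_0^t\psi_1(e^{-s}u)\,ds$. A superscript $(t)$ denotes the image of a measure under multiplication by $e^{-t}$. Then $P=Z_t*P^{(t)}$. Put $R_t=Z_t*Q^{(t)}$.

Since $\nu_0$ and $\nu_1$ have equal mass, $\psi_1-\psi_0$ is the Fourier transform of $\Lambda=\frac12\int\mathcal L(Y\mathbf c(\lambda))\,\sigma(d\lambda)$. Differentiating the characteristic function of $R_t$ in $t$ gives

$$R_t-Q=\int_0^tZ_s*(Q*\Lambda)^{(s)}\,ds.$$

Hence $\|R_t-Q\|\le tD(\sigma/2)$. Since $R_t*P^{(t)}=P*Q^{(t)}$, Lemma 2 yields

$$\|P-Q\|\le\|P-P*Q^{(t)}\|+\|R_t-Q\|+\|Q*P^{(t)}-Q\|\le tD(\sigma/2)+Cn^2e^{-t}.$$

Take $t=3\log n$. ■

The analogue of $D$ for the full circle can be computed exactly. Let $\Gamma$ be a gamma measure on the circle with shape $\theta\,d\lambda/2\pi$, and let $T^c(\Gamma)$ be its complex moments of orders $0,\ldots,N$. Put

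$$D_{\theta,N}(\tau)=\Big\|\int\mathcal L\big(T^c(\Gamma+Y\delta_\lambda)\big)\,\tau(d\lambda)\Big\|.$$

Let $\hat f$ be the density (10) built from $\Gamma$. Denote its Fourier coefficients by $\hat\rho_m$ and put $v_m=\mathbf E|\hat\rho_m|^2$. Note that $v_m=v_{-m}\le1$.

**Lemma 6** *We have*

$$D_{\theta,N}(\tau)=\mathbf E\Big|\int\hat f\,d\tau\Big|\le\Big(\sum_{m\in\mathbf Z}v_m\Big|\int\zeta^md\tau\Big|^2\Big)^{1/2}.$$

**Proof.** Apply (11) to $\Gamma/t_0$. By Lemma 1, $w_N$ is independent of $T^c(\Gamma)$ and has the same law as $e^{i\varphi}w_N$. Averaging over $\varphi$ replaces $w_N$ by $0$, so

$$\mathbf E[\Gamma(d\lambda)\mid T^c]=t_0\hat f(\lambda)\,d\lambda/2\pi.$$

Mecke's formula for the atoms of $\Gamma$ states that, for $F\ge0$,

$$\mathbf E\int F(\Gamma,\lambda)\,\Gamma(d\lambda)=\theta\int\mathbf EF(\Gamma+Y\delta_\lambda,\lambda)\,\frac{d\lambda}{2\pi}.$$

Therefore the law of $T^c(\Gamma+Y\delta_\lambda)$ has density $t_0\hat f(\lambda)/\theta$ relative to that of $T^c(\Gamma)$. This holds for almost all $\lambda$, and then for all $\lambda$ by rotation invariance. The equality follows because $t_0$ has mean $\theta$ and is independent of $\hat f$. Rotation invariance also makes the $\hat\rho_m$ orthogonal, which gives the inequality. ■

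The constant $\kappa$ enters through the following estimate, whose proof is in the appendix.

**Lemma 7** *Let $\theta\to\infty$ and $K=\theta/N\asymp\log\theta$.*

*(i) For every positive integer $A$ and all $m\ge1$, we have $v_m\le C_A(N/m)^{2A}$.*

*(ii) If $\theta'/\theta\to1$, then $v_m\le\theta^{-1}e^{-\kappa K+o(K)}$ uniformly in $m\ge\theta'$.*

**Proof of Lemma 4 for $\gamma<\kappa$.** Fix a small $\delta>0$ and put $h=n^{\delta-1}$, $\ell=\lfloor n^{1-\delta/2}\rfloor$. By a cutoff we mean a smooth function $\eta$ on the circle with $0\le\eta\le1$ and $|\eta^{(j)}|\le C_jh^{-j}$ for all $j$. Its Fourier coefficients satisfy $|\hat\eta_k|\le C_j(h|k|)^{-j}$, and

$$\int\zeta^m\eta\,d\sigma=n\sum_{l\ne0}\varepsilon^l\hat\eta_{ln-m}.$$

Let $\theta\in\{n/2,n\}$ and $N'\in\{N,N+\ell\}$. By Lemma 6 and Minkowski's inequality,

$$D_{\theta,N'}(\eta\sigma)\le2n\sum_{l\ge1}\Big(\sum_k|\hat\eta_k|^2v_{ln-k}\Big)^{1/2}.$$

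The terms with $|k|>l\ell$ contribute $O(1/n)$, because $h\ell\sim n^{\delta/2}$. So do the remaining terms with $l>n^\delta$, by Lemma 7(i). Applying Lemma 7(ii) to the others, we get

$$D_{\theta,N'}(\eta\sigma)\le n^{1/2+\delta+o(1)}\|\eta\|_2\,e^{-\kappa\theta/(2N)}+O(1/n). \tag{14}$$

Now choose a cutoff $\eta$ supported in $[h,\pi-h]$ and equal to 1 on $[2h,\pi-2h]$. Put $\eta_0(\lambda)=1-\eta(\lambda)-\eta(-\lambda)$. By symmetry,

$$D(\sigma/2)\le D(\eta\sigma)+\tfrac12D(\eta_0\sigma).$$

For $\theta=n/2$ the real part of $T^c(\Gamma)$ has law $Q$. Since $\|\eta_0\|_2^2\le Ch$, inequality (14) gives

$$D(\eta_0\sigma)\le D_{n/2,N}(\eta_0\sigma)\le n^{3\delta/2-\kappa/(4\gamma)+o(1)}+O(1/n).$$

For the main term this comparison would lose a factor 2 in the constant, so we take $\theta=n$. Then $\Gamma$ has shape $\nu_0$ on $[0,\pi]$. Let $\chi$ be a cutoff supported in $[0,\pi]$ and equal to 1 on $[h,\pi-h]$.

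Take an independent Poisson process $(s_j,x_j)$ with intensity $ds\,\nu_0(dx)$ on the set $\{s\ge0,\ e^{-s}>\chi(x)\}$. Put $Z=\sum_je^{-s_j}Y_j\delta_{x_j}$, with independent standard exponentials $Y_j$. By (8) and (13), $\chi\Gamma+Z$ has the law of $G_0$. Hence, for $\lambda$ in the support of $\eta$,

$$X_\lambda=T\big(\chi\cdot(\Gamma+Y\delta_\lambda)+Z\big)$$

has the law of $T(G_0)+Y\mathbf c(\lambda)$.

Define $X'_\lambda$ by replacing the factor $\chi$ in this formula by its Fourier sum of degree $\ell$. Then $\mathbf E|X_\lambda-X'_\lambda|_1=O(n^{-10})$ uniformly in $\lambda$. Let $W\sim\mathcal N(0,n^{-10}I_{N+1})$ be independent. The laws of $X'_\lambda+W$ and $X_\lambda+W$ are at distance $O(n^{-5})$. By Lemma 2, the laws of $X_\lambda+W$ and $X_\lambda$ are at distance $O(n^{-4})$.

The vector $X'_\lambda+W$ arises from the complex moments of $\Gamma+Y\delta_\lambda$ up to order $N+\ell$ through a Markov kernel not depending on $\lambda$. As $\|\sigma\|\le2n$, we conclude from (14) that

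$$D(\eta\sigma)\le D_{n,N+\ell}(\eta\sigma)+O(n^{-3})\le n^{1/2+\delta-\kappa/(2\gamma)+o(1)}+O(1/n).$$

For $\gamma<\kappa$ and small $\delta$ both exponents are negative, and Lemma 5 completes the proof. ■

## 4 Above the threshold

In this section $N=\lfloor\gamma n/\log n\rfloor$ and $K=n/N$. Let $r$ be the minimizer in (4), and put $x=r\sqrt\kappa$ and $\Delta=\Delta_r$.

Our test averages likelihood ratios over the location of a spectral bump, as is usual in signal detection (cf. Ingster and Suslina (2003)). To reach the constant $\kappa$ we allow the bump to be complex valued.

**Lemma 8** *We have $2x\le\kappa$. For every small $\delta>0$ and all large $n$ there is a complex trigonometric polynomial $p$ of degree at most $N$ such that, with $c,C$ not depending on $\delta$,*

$$\operatorname{Re}p\ge\tfrac12+c,\qquad|p(\lambda)-1|\le\frac{C}{1+N|\lambda|}\quad(|\lambda|\le\pi), \tag{15}$$

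$$\frac N{2\pi}\int_{-\pi}^{\pi}\log\frac{|p|^2}{2\operatorname{Re}p-1}\,d\lambda\le\kappa-2x+C\delta, \tag{16}$$

$$\frac n{2\pi}\Big|\int_{-\pi}^{\pi}e^{in\lambda}\log p\,d\lambda\Big|\ge e^{-xK}. \tag{17}$$

**Proof.** Put $z=e^{-x/N}$ and $s^2=t_0\prod_{k\le N}(1-\alpha_k^2)$. We minimize

$$I=t_0-1-\log s^2$$

over $t_0>0$ and $\alpha_k\in(-1,1)$, subject to $\Phi_N(z)=0$.

*A feasible point.* Let $b(t)$ solve $b'=-\sqrt\kappa\,\Delta(b)$ with $b(0)=1$. By (7), $b(1)=0$. Put $b_k=b(k/N)$, $t_0=1$ and

$$\alpha_k=\frac{zb_{k-1}-b_k}{1-zb_{k-1}b_k}.$$

Then (9) gives $\Phi_k(z)/\Phi_k^*(z)=b_k$, so the constraint holds. The numerator equals $\sqrt\kappa(\Delta(b_k)-rb_k)/N+O(N^{-2})$. The denominator equals $1-b_k^2+O(1/N)$ and is at least $ck/N$. Since $(\Delta-rb)(\Delta+rb)=(1-b^2)^2$, we obtain

$$N\alpha_k=\frac{\sqrt\kappa\,(1-b_k^2)}{\Delta(b_k)+rb_k}+O(1/k).$$

By (7),

$$NI\to\sqrt\kappa\int_0^1\frac{\Delta-rb}{\Delta(\Delta+rb)}\,db=\kappa-2x.$$

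In particular $2x\le\kappa$.

*The minimizer.* The sublevel sets of $I$ are compact, so the minimum is attained. At the minimizer, $t_0=1$ and $NI\le\kappa-2x+o(1)$. Thus $\sum\alpha_k^2\le C/N$ and $\sum|\alpha_k|\le C$. Write $\Phi=\Phi_N$. From (9) and $|\Phi_k|\le|\Phi_k^*|$ we get $c\le|\Phi^*|\le C$ on the closed disc.

Perturb the moments in the direction of a symmetric signed measure $\dot\mu$. The derivative of $s^2$ is $\int|\Phi|^2d\dot\mu$. Differentiating the orthogonality relations shows that the derivative of $\Phi(z)$ is $-\int\Phi\,\overline{k_z}\,d\dot\mu$, where $k_z$ is the reproducing kernel at $z$ for polynomials of degree less than $N$. As $\Phi(z)=0$, the Christoffel–Darboux formula gives

$$k_z(\zeta)=\frac{\Phi^*(z)\Phi^*(\zeta)}{s^2(1-z\zeta)}.$$

The gradient of the constraint is therefore a nonzero multiple of the cosine polynomial $\operatorname{Re}[\zeta^{1-N}\Phi^2/(\zeta-z)]$, which does not vanish at $\zeta=1$. By Lagrange's rule there is a real $a$ such that, on the circle,

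$$s^{-2}|\Phi|^2-1=g+\bar g,\qquad g=\frac{a\,\zeta^{1-N}\Phi^2}{\zeta-z}.$$

Setting $\zeta=1$ shows that $|a|\le C/N$.

Put $p_0=1+\bar g=s^{-2}|\Phi|^2-g$. Then $2\operatorname{Re}p_0-1=s^{-2}|\Phi|^2$, and $p_0$ satisfies (15). The two expressions for $p_0$ give the polynomial identity

$$\zeta^Np_0=\zeta^N+\frac{a\,(\Phi^*)^2}{1-z\zeta}=s^{-2}\Phi\,\Xi,\qquad\Xi=\Phi^*-\frac{as^2\zeta\,\Phi}{\zeta-z}. \tag{18}$$

Since $p_0$ has winding number zero, $\Xi$ has no zeros in the closed disc. Also $\Xi(0)=1$. With $z_1,\ldots,z_N$ the zeros of $\Phi$, we have

$$\log p_0=-\log s^2+\sum_j\log(1-z_j/\zeta)+\log\Xi(\zeta).$$

The means of $\log|p_0|^2$ and $\log(2\operatorname{Re}p_0-1)$ are thus $2I$ and $I$. For $p_0$, the left side of (16) equals $NI$, and the left side of (17) equals $|\sum_jz_j^n|$.

*Excluding cancellation.* Call $z_j$ large if $|z_j|^N\ge e^{-x-2\gamma}$. The other zeros contribute at most $e^{-xK}/n$ to $\sum|z_j|^n$. By (18), $|z_j|^N|1-zz_j|\le C/N$, so the large zeros lie within $C/N$ of 1. Bernstein's inequality gives, on the circle,

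$$\sum_j\frac{1-|z_j|^2}{|\zeta-z_j|^2}=2\operatorname{Re}\frac{\zeta\Phi'}{\Phi}-N\le CN.$$

It follows that $1-|z_j|\ge c/N$ for all $j$. Taking $\zeta=1$ then shows that the number of large zeros is bounded.

Let $z_1$ have maximal modulus, so that $|z_1|\ge z$, and put

$$p=p_0\,\frac{\zeta-e^{\delta/N}z_1}{\zeta-z_1}.$$

For small $\delta$ the displaced zero stays in the disc, and $|p-p_0|\le C\delta/(1+N|\lambda|)$. Hence (15) persists. The integrand in (16) equals $\log\big(1+|p-1|^2/(2\operatorname{Re}p-1)\big)$, so it changes by at most $C\delta(1+N|\lambda|)^{-2}$. This proves (16). The left side of (17) is at least $|z_1|^n(e^{\delta K}-C)-e^{-xK}/n$, which exceeds $e^{-xK}$ for large $n$. ■

**Proof of Lemma 4 for $\gamma>\kappa$.** For $\omega\in[\pi/4,3\pi/4]$ put

$$p_\omega(\lambda)=p(\lambda-\omega)+p(-\lambda-\omega)-1,\qquad L_\omega=\exp\Big(-\int(p_\omega-1)\,dG+\int\log p_\omega\,d\nu_0\Big).$$

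Since $p_\omega$ is a cosine polynomial of degree at most $N$, the statistic $L_\omega$ is a function of $T(G)$. On $[0,\pi]$ we have $p_\omega(\lambda)=p(\lambda-\omega)+O(1/N)$.

We need three elementary bounds. First, $(1+N|\lambda-\omega|)^{-1}$ has integral $O(K\log n)$ with respect to $\nu_0$ and $\nu_1$. Second, for bounded $a,b$ with real parts at least $\frac12+c$,

$$F(a,b):=\log a+\log b-\log(a+b-1)=O(|a-1||b-1|). \tag{19}$$

Third, $|\int u\,d\sigma|\le C\|u''\|_1/n$ for smooth $u$, as is seen from its Fourier series. Let $q$ be any of $p(\cdot-\omega)$, $p_\omega$ and $2\operatorname{Re}p_\omega-1$. Bernstein's inequalities in $L_1$ and $L_2$ then give

$$\Big|\int\log q\,d\sigma\Big|\le\frac{CN^2}{n}\big(\|q-1\|_1+\|q-1\|_2^2\big)\le\frac{CN\log n}{n}\le C. \tag{20}$$

By (8), (19) and (20),

$$\mathbf E_QL_\omega=1,\qquad\mathbf E_PL_\omega=e^{-u(\omega)}+O(n^{-1}\log^3n),\qquad u(\omega)=\int\log p(\lambda-\omega)\,\sigma(d\lambda).$$

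The function $u$ is continuous, has period $2\pi/n$ and has mean zero. By (17), one of its Fourier coefficients has modulus at least $e^{-xK}$. Consequently there is an $\omega_0$ with

$$|e^{-u(\omega_0)}-1|\ge\tfrac12e^{-xK}.$$

Indeed, otherwise continuity and the zero mean would force $-u$ to be the principal logarithm of $e^{-u}$, and then $|u|<e^{-xK}$ everywhere.

Let $\Omega$ consist of the points $\omega_0+2\pi j\lceil\log^4n\rceil/n$, $j\in\mathbf Z$, lying in $[\pi/4,3\pi/4]$. Let $L$ be the average of $L_\omega$ over $\Omega$. Since $e^{-xK}\ge e^{-\kappa K/2}\ge n^{-1/2}$ for large $n$,

$$|\mathbf E_PL-\mathbf E_QL|\ge\tfrac13e^{-xK}.$$

Under either law the means of the $L_\omega$ are bounded, and (8) gives

$$\mathbf EL_\omega\overline{L_{\omega'}}=\mathbf EL_\omega\;\overline{\mathbf EL_{\omega'}}\;\exp\int F(p_\omega,\overline{p_{\omega'}})\,d\nu_i.$$

For $\omega=\omega'$ the exponent is at most $K(\kappa-2x+C\delta)+C$, by (16) and (20). If $\omega$ and $\omega'$ are $j$ steps apart in $\Omega$, then by (19) its modulus is at most

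$$\frac{CK\log n}{N|\omega-\omega'|}\le\frac{C}{j\log n}.$$

These bounds have a bounded sum over $j$. Therefore, under both laws,

$$e^{2xK}\,\mathbf E|L-\mathbf EL|^2\le Cn^{-1}(\log^4n)\,e^{K(\kappa+C\delta)}=n^{-1+(\kappa+C\delta)/\gamma+o(1)}.$$

This tends to zero for small $\delta$. By Chebyshev's inequality, the probability of $\{|L-1|>e^{-xK}/6\}$ tends to 0 under $Q$ and to 1 under $P$. ■

## 5 Appendix

To prove Lemma 7 we express $v_m$ through a Markov chain. This is a discrete counterpart of the jump process used for waves reflected by a randomly layered medium; see Fouque, Garnier, Papanicolaou and Sølna (2007). Throughout, $K=\theta/N\asymp\log\theta$, and $\alpha$ has the law in Lemma 1(b).

Let $a_{ji}(\alpha)$ be the coefficient of $w^i$ in $[(\alpha+w)/(1+\bar\alpha w)]^j$, and put $p_{ji}=\mathbf E|a_{ji}(\alpha)|^2$. By Parseval's identity, $(p_{ji})_{j,i\ge0}$ is a stochastic matrix. The state $0$ is absorbing. Let $J_k$ be the corresponding chain, $\mathbf P_j$ its law when $J_0=j$, and $S_k=J_0+\cdots+J_{k-1}$.

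**Lemma 9** *For $m\ge1$,*

$$v_m=\sum_{j=1}^m\mathbf P_j(S_N=m,\ J_N=0). \tag{21}$$

*Moreover, for $1\le d\le j$,*

$$p_{j,j\pm1}=\frac{j^2}{\theta}+O\Big(\frac{j^4}{\theta^2}\Big),\qquad p_{j,j-d}\le\Big(\frac{4j^3}{\theta}\Big)^d,\qquad p_{jj}\ge1-\frac{Cj^2}{\theta}. \tag{22}$$

**Proof.** Use (11) with $w_N=0$. Let $V_k(j,m)$ be the mean squared modulus of the coefficient of $z^m$ in $w_k^j$. Coefficients of different powers of $w_k$ are orthogonal, because $w_k$ and $e^{i\varphi}w_k$ have the same law. They are also independent of $\alpha_k$. Hence

$$V_{k-1}(j,m)=\sum_ip_{ji}V_k(i,m-j),\qquad V_N(j,m)=\mathbf 1\{j=m=0\},$$

and $v_m=\sum_{j\ge1}V_0(j,m)$. This is (21).

Next, $a_{j,j+d}$ is the coefficient of $w^d$ in $(1+\alpha/w)^j(1+\bar\alpha w)^{-j}$. Put $u=j|\alpha|$. In each factor the $l$-th coefficient has modulus at most $u^l$. For $u\le1/2$ this gives

$$|a_{j,j\pm1}|^2=u^2+O(u^4),\qquad|a_{j,j-d}|^2\le(2u)^{2d},\qquad|a_{jj}|^2\ge1-Cu^2.$$

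The same bounds hold for $u>1/2$, since $|a_{ji}|\le1$. Now use $\mathbf E|\alpha|^{2d}=d!/[(\theta+1)\cdots(\theta+d)]$. ■

Put $H_0=\lceil K^{3/2}\rceil$ and let $1\le H\le H_0$ be an integer. Define $\phi(t)\ge0$ for $t>0$, and $U_H(j)$ for $j\ge0$, by

$$4t^2\sinh^2\frac{\phi(t)}2=\kappa K^2\Big(1-\frac tH\Big)_+,\qquad U_H(j)=\exp\Big(-\sum_{i=1}^j\phi(i)\Big).$$

Both functions are nonincreasing, and $U_H$ is constant on $[H,\infty)$.

**Lemma 10** *Uniformly in $j\ge0$ and $H\le H_0$,*

$$\sum_ip_{ji}\frac{U_H(i)}{U_H(j)}\le1+\frac KN\Big[\kappa\Big(1-\frac jH\Big)_++o(1)\Big], \tag{23}$$

$$\log U_H(H)\le-2\kappa K+\kappa K^2/H+o(K). \tag{24}$$

*Furthermore, $K^{-1}\log U_{H_0}(H_0)\to-\infty$.*

**Proof.** Note that $K/N=K^2/\theta$ and $e^{\phi(t)}\le(1+\sqrt\kappa K/t)^2$. The case $j=0$ of (23) is trivial.

Let $1\le j\le K^2$. Upward jumps cannot increase $U_H$, and each unit step down multiplies it by at most $CK^2$. By (22), the left side of (23) is at most

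$$1+\frac{j^2}{\theta}\big(e^{\phi(j)}+e^{-\phi(j+1)}-2\big)+O\Big(\frac{K^{16}}{\theta^2}\Big).$$

By definition, $j^2(e^{\phi(j)}+e^{-\phi(j)}-2)=\kappa K^2(1-j/H)_+$. The remaining difference vanishes for $j\ge H$. For $j<H$ it satisfies

$$j^2\big(e^{-\phi(j+1)}-e^{-\phi(j)}\big)\le2j^2\Big(\sinh\frac{\phi(j)}2-\sinh\frac{\phi(j+1)}2\Big)\le\sqrt\kappa K(1+\sqrt H)=o(K^2).$$

Let $j>K^2$. Only jumps to states $i<H$ change $U_H$, and they multiply it by at most $(CK^2)^H$. For $|\alpha|,|w|\le1/2$ we have $|\alpha+w|/|1+\bar\alpha w|\le4/5$, while $\mathbf P(|\alpha|>1/2)=(3/4)^\theta$. Parseval's identity on $|w|=1/2$ therefore gives

$$\sum_{i<H}p_{ji}\le4^H(4/5)^{2j}+(3/4)^\theta.$$

These jumps contribute at most $e^{-cK^2}=o(1/\theta)$. This proves (23).

For (24), put $r=\sqrt\kappa K/(2H)$ and $b=e^{-\phi/2}$. Solving the equation that defines $\phi$ gives $t=\sqrt\kappa Kb/(\Delta_r(b)+rb)$ for $t\le H$. Hence

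$$\int_0^H\phi\,dt=\int_0^\infty t\,d\phi=2\sqrt\kappa K\big(\Psi(r)-r\big)\ge2\kappa K-\kappa K^2/H,$$

where we used the definition (4) of $\kappa$. Since $\sum_{i\le H}\phi(i)\ge\int_0^H\phi\,dt-O(\log K)$, inequality (24) follows. For $H=H_0$ we have $r\to0$ and $\Psi(r)-r\to\infty$, which gives the last assertion. ■

**Proof of Lemma 7.** (i) Put $q=1/\hat f$, a trigonometric polynomial of degree at most $N$. By (9), (10) and Lemma 1, each value $q(\lambda)$ is distributed as a product of $N$ independent copies of $|1-\alpha|^2/(1-|\alpha|^2)$. Every fixed real power of this factor has mean $1+O(1/\theta)$. So all fixed moments of $q(\lambda)$, positive or negative, are bounded.

Bernstein's inequality in $L_s$ and rotation invariance give $\mathbf E|q^{(i)}(\lambda)|^s\le CN^{is}$ for fixed $i$ and $s\ge1$. By the chain rule and Hölder's inequality,

$$\sum_mm^{2A}v_m=\mathbf E|\hat f^{(A)}(0)|^2\le C_AN^{2A}.$$

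(ii) By (i) we may assume $m\le\theta^2$. Put $R=\lfloor\theta/K^3\rfloor=o(N)$, $N'=N+R$ and $J^*=\max_{k\le N'}J_k$. By (23), for a suitable deterministic term $o(1)$, the sequence

$$U_H(J_k)\exp\Big(-\frac KN\sum_{i<k}\big[\kappa(1-J_i/H)_++o(1)\big]\Big)$$

is a supermartingale. Apply this from the first time at which $J_k\ge H$, and use $U_H(0)=1$. For every starting state $j$ we obtain

$$\mathbf E_j\Big[\mathbf 1\{J^*\ge H,\ J_{N'}=0\}\exp\Big(-\frac{\kappa K}N\sum_{i<N'}(1-J_i/H)_+\Big)\Big]\le U_H(H)\,e^{o(K)}. \tag{25}$$

First take $H=H_0$. By Lemma 10,

$$\mathbf P_j(J^*\ge H_0,\ J_{N'}=0)\le U_{H_0}(H_0)\,e^{\kappa K+o(K)}=O(\theta^{-A})$$

for every $A$. Since $m\le\theta^2$, such paths are negligible in (21).

Now let $H<H_0$ and consider the event

$$\mathcal A_H=\{J^*=H,\ S_{N'}\ge m,\ J_{N'}=0\}.$$

It is empty unless $H\ge m/N'\ge K/2$. On this event the sum in (25) is at most $N'-m/H$. Together with (24) and $m\ge\theta'$, this yields

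$$\mathbf P_j(\mathcal A_H)\le\exp\Big(-\kappa K+\frac{\kappa K^2}H\Big(1-\frac m\theta\Big)+o(K)\Big)\le e^{-\kappa K+o(K)}.$$

It remains to pass from $S_{N'}\ge m$ to $S_N=m$. Take a path that starts at $j\ge1$, has maximum $H$, and satisfies $S_N=m$ and $J_N=0$. For $0\le i\le R$, insert $i$ further visits to $j$ at its beginning and $R-i$ zeros at its end.

The new path lies in $\mathcal A_H$ and has $S_{N'}=m+ij$. So it determines both $i$ and the original path. By (22), its probability is at least $p_{jj}^R\ge c$ times that of the original path. Thus

$$\mathbf P_j(J^*=H,\ S_N=m,\ J_N=0)\le CR^{-1}e^{-\kappa K+o(K)}.$$

Summing over $1\le j\le H<H_0$ in (21) gives $v_m\le CK^6\theta^{-1}e^{-\kappa K+o(K)}$, which is (ii). ■
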